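# Algebraic Joint Invariants on Data-Parameter Domain Share One Optimal Approximation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint group invariant function on the data-parameter domain induces a neural network, and the universality of such networks can be shown in a unified manner. The number of neurons they need has been determined only for a few special invariants. We study sums of $N$ neurons on an $m$-dimensional domain, each of which applies its own *arbitrary* activation function to $k<m$ features. We show that (1) whenever the features have piecewise algebraic gradients of bounded degree, the worst-case error on $r$-smooth functions is at least of order $N^{-r/(m-k)}$, and (2) every nondegenerate analytic family of features attains this order locally. Hence all algebraic joint invariants of rank $k$ on an isotropic space have the same optimal local rate. This extends Maiorov's theorem from ridge functions to curved features, and gives a sharp quantitative counterpart of the Vitushkin–Henkin theorem on superpositions. As examples, we obtain exact rates for networks on positive definite matrices, two-layer Kolmogorov–Arnold networks, and networks averaged over a compact group.

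## 1. Introduction

The architecture of a neural network can be derived from the symmetry of its data. Sonoda et al. (2023) observed that a function of data $x$ and parameter $\xi$ that is invariant under the joint action of a group induces a network, and deduced a reconstruction formula from Schur's lemma. Sonoda et al. (2025) extended the method to deep and vector-valued networks. These theorems cover many geometries at once, but they concern a continuum of neurons. They leave open how many neurons are needed, and whether a good choice of invariant or activation function can reduce that number. In this study, we answer both questions for algebraic invariants. The optimal error with $N$ neurons has order
$$N^{-r/(m-k)},$$
where $r$ is the smoothness of the target, $m$ is the dimension of the data, and $k$ is the number of features seen by one neuron.

**Remark 1.** The lower bound holds on every open set. It assumes no regularity of the activation functions, no bound on the weights, and no continuous dependence of the network on the target. The general upper bound is local, since a family of features may fail to separate distant points. It is global in Corollaries 11 and 12.

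The question goes back to Hilbert's thirteenth problem. Kolmogorov (1957) wrote every continuous function on the cube as $\sum_{i=1}^{2m+1}\sigma_i(\theta_i(x))$ with fixed continuous features $\theta_i$. Vitushkin and Henkin (1967) showed that no finite set of continuously differentiable features has this property, even when the summands carry fixed continuous multipliers. Their theorem is qualitative.

The sharp rate $N^{-r/(m-1)}$ for linear features was found by Maiorov (1999) in $L^2$. The uniform norm was studied by Gordon et al. (2002), radial features by Maiorov (2003, 2005), and linear features with values in $\mathbb R^k$ by Geuchen et al. (2024). These proofs compute the polynomial moments of a neuron explicitly, which relies on the special form of the feature. In geometric deep learning, Siegel et al. (2026) recently derived approximation rates for several equivariant architectures. To our knowledge, no sharp lower bound with free activation functions was known for general polynomial features.

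We replace the computation of moments by a dimension count. The count, and the use of complex powers to handle singularities, are adapted from the theory of holonomic modules (Bernstein, 1972). A related count is known for Abelian integrals in the plane (Gavrilov, 1998). The final step through sign patterns follows Warren (1968) and Maiorov (1999). The upper bound comes from an iteration of Cauchy–Kovalevskaya type. It is a quantitative relative of local uniqueness theorems for Radon transforms (Strichartz, 1982; Boman and Quinto, 1987).

## 2. Preliminaries

We define the networks, and then list the classical facts used in the proofs.

**Notation.** Throughout, $1\le k<m$ and $r\ge1$ are integers, and $1\le p_0\le p\le\infty$. We put $Q_m:=(0,1)^m$ and $\|f\|_{C^r}:=\max_{|\alpha|\le r}\sup|\partial^\alpha f|$. The Sobolev space is denoted by $W^r_p$, and the orthogonal projection onto a subspace $V$ by $\Pi_V$. We write $a\asymp b$ when $a/b$ lies between positive constants independent of $N$.

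### 2.1 Networks with Free Activation Functions

Let $X$ be an $m$-dimensional data domain and $\Xi$ a parameter domain.

**Definition 2.** Given a *feature map* $\theta:X\times\Xi\to\mathbb R^k$ and a *multiplier* $w:X\times\Xi\to\mathbb R$, a *network of width $N$* on a coordinate cube $Q\subset X$ is a function
$$g(x)=\sum_{i=1}^N w(x,\xi_i)\,\sigma_i(\theta(x,\xi_i)),$$
where $\xi_i\in\Xi$ and the $\sigma_i:\mathbb R^k\to\mathbb R$ are any Borel functions making each summand integrable on $Q$. Put
$$\mathcal E_N(Q):=\sup_{\|f\|_{W^r_p(Q)}\le1}\ \inf_g\ \|f-g\|_{L^{p_0}(Q)}.$$

When a group $G$ acts on $X$ and $\Xi$, the map $\theta$ is *joint $G$-invariant* if $\theta(\gamma x,\gamma\xi)=\theta(x,\xi)$ for all $\gamma\in G$. Then so is $\phi=\sigma\circ\theta$ for every $\sigma$. Hence Definition 2 contains the finite $\phi$-networks of Sonoda et al. (2023) for all activation functions at once. The condition $k<m$ is necessary, because one injective feature represents every function.

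### 2.2 Polynomial Approximation

**Lemma 3 (Jackson).** (a) On a cube or a ball, each $f\in W_p^r$ is within $Cn^{-r}\|f\|_{W^r_p}$ in $L^p$ of a polynomial of degree at most $n$.

(b) There are positive linear operators $T_n$ from $C[0,1]$ to polynomials of degree at most $n$ with $T_n1=1$ and $\|T_n\chi-\chi\|_\infty\le C\operatorname{Lip}(\chi)/n$.

See Timan (1963). We also recall that the powers $(a\cdot x)^j$ span the homogeneous polynomials of degree $j$. Hence, for $Cn^{m-1}$ generic vectors $a_i$, every polynomial of degree at most $n$ is a sum $\sum_iP_i(a_i\cdot x)$ with univariate polynomials $P_i$.

### 2.3 Counting Sign Patterns

**Lemma 4.** (a) (Warren) Any $T$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables realize at most $(50\Delta T)^v$ sign vectors in $\{-,0,+\}^T$.

(b) (Sauer–Shelah) For a subspace $V\subset\mathbb R^M$, there are at most $\sum_{i\le\dim V}\binom Mi$ sets of the form $\{j: v_j>0\}$ with $v\in V$.

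See Matoušek (2002, Chapters 6 and 10).

## 3. Main Results

We first prove a lower bound for all algebraic features. We then state a matching upper bound and apply both to joint invariants.

**Definition 5 (Algebraic Pair).** Let $Q\subset\mathbb R^d$ be an open cube. A pair of Borel maps $w:Q\to\mathbb R$, $\theta:Q\to\mathbb R^k$ is *algebraic of degree $q$* if there is a nonzero real polynomial $h$ of degree at most $q$ such that the following hold on $U=\{x\in Q:h(x)\ne0\}$.

1. The function $w$ is continuous and $\theta$ is $C^1$.
2. Each function $y$ among $w$ and the partial derivatives $\partial_a\theta_j$ satisfies an equation $F(x,y(x))=0$, where $F$ is a nonzero real polynomial of degree at most $q$.

If $w$ and $\theta$ are semialgebraic on $Q\times\Xi$, then all pairs $(w,\theta)(\cdot,\xi)$ are algebraic of one degree $q$. Indeed, the nonsmooth points, the graph of $w$, and the graphs of the $\partial_a\theta_j$ form semialgebraic families of sets with empty interior (Bochnak et al., 1998). Each such set lies in the zero set of the product of the nonzero polynomials describing it. The definition also admits logarithms and angles, since only the gradient of $\theta$ must be algebraic.

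**Theorem 6 (Lower Bound).** Let $d\ge m$. There are $c,\kappa>0$, depending only on $d,m,k,r$, with the following property. For all $q\ge2$ and $N\ge1$ there is $f\in C_c^\infty(Q_m)$ with $\|f\|_{C^r}\le1$ such that
$$\Big\|f-\sum_{i=1}^N\int_{Q_{d-m}}w_i(\cdot,z)\,\sigma_i(\theta_i(\cdot,z))\,dz\Big\|_{L^1(Q_m)}\ \ge\ c\,q^{-\kappa}N^{-r/(m-k)}$$
for all algebraic pairs $(w_i,\theta_i)$ of degree $q$ on $Q_d$ and all Borel functions $\sigma_i$ with $w_i\,\sigma_i(\theta_i)\in L^1(Q_d)$.

For $d=m$ the integral is absent, and we obtain the networks of Definition 2. The case $d>m$ allows average pooling. The function $f$ is chosen before the features, so they may be adapted to it freely.

The proof rests on the next lemma. In this section and in Appendix A, $C$ denotes constants bounded by $q^{\kappa'}$, where $\kappa'$ depends only on $d,m,k$.

**Lemma 7 (Few Moments).** Let $n\ge2$ and $N\le M\le n^d$, and let $\varphi_1,\dots,\varphi_M$ be real polynomials on $\mathbb R^d$ of degree at most $n$. Put $\mathcal M g:=(\int_{Q_d}\varphi_jg)_{j\le M}$. There is a family $\mathcal V$ of subspaces of $\mathbb R^M$ with the following properties.

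1. Every $V\in\mathcal V$ has dimension at most $CNn^k$.
2. For every $g=\sum_{i\le N}w_i\,\sigma_i(\theta_i)$ with summands as in Theorem 6, $\mathcal Mg$ lies in the closure of $\bigcup_{V\in\mathcal V}V$.
3. There is $\mathcal V_0\subset\mathcal V$ with at most $n^{CN}$ members such that, for each $V\in\mathcal V$, some $V_0\in\mathcal V_0$ makes all entries of $\Pi_V-\Pi_{V_0}$ at most $1/(80M)$ in absolute value.

The proof is in Appendix A. To see the idea, let $\theta$ be a polynomial and ignore the boundary. For polynomials $P$ of degree at most $n$, all derivatives of order $O(n)$ of $Pe^{\tau\cdot\theta}$ equal $e^{\tau\cdot\theta}$ times polynomials of degree $O(n)$ in $(x,\tau)$. So they span only $O(n^{d+k})$ dimensions. On the other hand, functions with linearly independent integrals have linearly independent derivatives, and each function has about $n^d$ derivatives. Hence the integrals $\int Pe^{\tau\cdot\theta}dx$, as functions of $\tau$, span only $O(n^k)$ dimensions.

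*Proof of Theorem 6.* Divide $Q_m$ into $M=\lambda^m$ cells of side $1/\lambda$. Call the concentric cube of half the side the *core* of a cell. There are polynomials $\varphi_j$ on $\mathbb R^m$ of degree at most $n=C_0\lambda$, with an integer $C_0\ge2$ depending only on $m$, such that
$$\varphi_j\ge0\ \text{ and }\ \sum_j\varphi_j\le1\ \text{ on }Q_m,\qquad \varphi_j\ge1-\tfrac1{200}\ \text{ on the $j$-th core}.$$
To obtain them, apply Lemma 3(b) to $\lambda$ disjointly supported trapezoidal functions of slope $4\lambda$, and take tensor products.

Regard the $\varphi_j$ as polynomials on $\mathbb R^d$ and apply Lemma 7. Taking $\lambda=\lceil(CN)^{1/(m-k)}\rceil$ with a sufficiently large $C$, we have $N\le M$, $|\mathcal V_0|\le2^{M/4}$, and $\dim V\le M/20$ for all $V\in\mathcal V$.

Suppose that $e\in\{\pm1\}^M$ satisfies $\|e-v\|_1\le M/20$ for some $v\in V_0\in\mathcal V_0$. Then $\{j:e_j>0\}$ and $\{j:v_j>0\}$ differ in at most $M/20$ places. By Lemma 4(b), the number of such $e$ is at most
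$$2^{M/4}\Big(\sum_{i\le M/20}\binom Mi\Big)^2\le2^{M/4}\,2^{0.6M}<2^M.$$
Fix a sign vector $e$ that is not among them. We claim that
$$\|e-v\|_1\ge M/40\qquad\text{for all }v\in V\in\mathcal V.\tag{1}$$
If this failed for some $v$, then $\|v\|_1\le2M$. Property 3 would give $\|v-\Pi_{V_0}v\|_1\le M/40$, contradicting the choice of $e$.

Let $b_j\ge0$ be translates of one smooth bump, supported in the cores, with $\|b_j\|_{C^r}\le1$ and $\mu:=\int b_j=c_0\lambda^{-r-m}$, where $c_0=c_0(m,r)>0$. Put $f:=\sum_je_jb_j$. The properties of the $\varphi_j$ give $\|\mathcal Mf-\mu e\|_1\le\mu M/100$, and $\|\mathcal M u\|_1\le\|u\|_{L^1}$ for every $u\in L^1(Q_m)$.

Let $g$ be a network as in the statement. By Fubini's theorem, it has the same moments as the corresponding sum on $Q_d$. So property 2 and (1) give $\|\mu e-\mathcal Mg\|_1\ge\mu M/40$. Therefore
$$\|f-g\|_{L^1}\ge\mu M\big(\tfrac1{40}-\tfrac1{100}\big)=\tfrac{3}{200}c_0\lambda^{-r},$$
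which is the assertion. ∎

**Definition 8 (Nondegenerate Feature Map).** Let $X,\Xi,w,\theta$ be real analytic. The pair $(w,\theta)$ is *nondegenerate at $(x_0,\xi_0)$* if $w(x_0,\xi_0)\ne0$, the differential $d_x\theta(x_0,\xi_0)$ has rank $k$, and the map
$$\mathbb R^k\times\Xi\ni(\tau,\xi)\longmapsto\tau\cdot d_x\theta(x_0,\xi)\in T^*_{x_0}X\tag{2}$$
is a submersion at $(\tau_0,\xi_0)$ for some $\tau_0$.

In other words, a normal to the level set through $x_0$ can be tilted in every direction by moving the parameter.

**Theorem 9 (Upper Bound).** Let $(w,\theta)$ be nondegenerate at $(x_0,\xi_0)$. Then every sufficiently small coordinate cube $Q$ centered at $x_0$ satisfies
$$\mathcal E_N(Q)=O(N^{-r/(m-k)}).$$
The parameters $\xi_i$ can be taken in any prescribed neighborhood of $\xi_0$. The activation functions can be taken to be translates $\sigma_*(\cdot-b_i)$ of one smooth function $\sigma_*$ that depends only on $k$.

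The proof is in Appendix B. For joint invariants, nondegeneracy follows from symmetry.

**Theorem 10 (Optimal Rate).** Let a Lie group $G$ act analytically on $X$ and $\Xi$. Let $\theta:X\times\Xi\to\mathbb R^k$ be an analytic joint $G$-invariant, and let $w=1$. Suppose that

1. the stabilizer of $x_0$ acts transitively on the lines of $T_{x_0}^*X$,
2. $d_x\theta(x_0,\xi_0)$ has rank $k$ for some $\xi_0$, and
3. in some analytic chart around $x_0$, the pairs $(1,\theta(\cdot,\xi))$ are algebraic of bounded degree.

Then $\mathcal E_N(Q)\asymp N^{-r/(m-k)}$ for every sufficiently small cube $Q$ of this chart centered at $x_0$.

*Proof.* Affine changes of coordinates preserve degrees, so Theorem 6 gives the lower bound on $Q$. For $\gamma$ in the stabilizer, joint invariance gives $\theta(x,\gamma\xi_0)=\theta(\gamma^{-1}x,\xi_0)$. Hence
$$\tau\cdot d_x\theta(x_0,\gamma\xi_0)=\gamma\big(\tau\cdot d_x\theta(x_0,\xi_0)\big).$$
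The orbit map of a transitive action is a submersion, and scaling $\tau$ supplies the remaining radial direction. Thus (2) is a submersion at $(\tau_0,\xi_0)$ for every $\tau_0\ne0$, and Theorem 9 applies. ∎

## 4. Examples

### 4.1 Fully-Connected Networks and Isotropic Spaces

Let $G$ be the affine group and $\theta(x,(A,b))=Ax-b$ with $A\in\mathbb R^{k\times m}$. The set of networks is $G$-invariant, and $G$ maps every cube onto a small one. So Theorem 10 holds on every cube, and recovers the rate of Maiorov (1999) and Geuchen et al. (2024).

The first assumption of Theorem 10 also holds for the isometry groups of spheres and of real, complex and quaternionic projective and hyperbolic spaces. On these spaces, take any analytic semialgebraic map $\psi:X\to\mathbb R^k$ that has rank $k$ somewhere. Then the joint invariant $\theta(x,\xi)=\psi(\xi^{-1}x)$ on $X\times G$ has the exact rate $N^{-r/(m-k)}$ near every point.

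### 4.2 Networks on Positive Definite Matrices

Let $X$ be the space of positive definite $n\times n$ matrices with $n\ge2$, so that $m=n(n+1)/2$. The network of Sonoda et al. (2022) on this symmetric space uses the features
$$\theta(x,(a,u))=\sum_{j=1}^na_j\log\Delta_j(u^\top xu),\qquad a\in\mathbb R^n,\ u\in O(n),$$
where $\Delta_j$ is the $j$-th leading principal minor. Its multiplier is a product of fixed rational powers of these minors.

The gradient of $\theta$ is rational, with degree bounded independently of $(a,u)$, so Theorem 6 applies. At the identity matrix, this gradient is
$$u\operatorname{diag}(a_1+\dots+a_n,\ \dots,\ a_{n-1}+a_n,\ a_n)\,u^\top,$$
which ranges over all symmetric matrices. By Sard's theorem, the pair is nondegenerate for some parameter. Hence the exact rate near the identity is $N^{-r/(m-1)}$, although this space is not isotropic.

### 4.3 Deep Features and Kolmogorov–Arnold Networks

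A ReLU network of fixed architecture with $k$ outputs is semialgebraic in its input and weights. By Theorem 6, using such networks as features cannot improve the exponent, whatever their depth. Each feature may have its own weights.

We can also let the features grow. Let $\mathcal K_{N,L}$ be the set of two-layer Kolmogorov–Arnold networks (Liu et al., 2024)
$$\sum_{i=1}^N\sigma_i\Big(\sum_{a=1}^m\psi_{ia}(x_a)\Big).$$
Here the $\sigma_i$ are arbitrary continuous functions. The $\psi_{ia}$ are continuous piecewise polynomials of degree at most a fixed $q\ge1$, on the uniform grid with $L$ intervals.

**Corollary 11.** For $N\ge N_0(m,r)$, uniformly in $L\ge1$,
$$\sup_{\|f\|_{C^r}\le1}\ \inf_{g\in\mathcal K_{N,L}}\|f-g\|_{L^p(Q_m)}\asymp L^{-r}N^{-r/(m-1)}.$$

*Proof.* On each grid cell the features are polynomials. Place a rescaled copy $L^{-r}f(Lx-j)$ of the function from Theorem 6 in each cell. Adding the $L^1$ errors gives the lower bound.

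For the upper bound, let $\Lambda_j$, $j\in\{0,\dots,L\}^m$, be the tensor products of the hat functions of the grid. Let $n\ge r$. Subtracting a Taylor polynomial and rescaling Lemma 3(a), we find polynomials $P_j$ of degree at most $n$ within $O((Ln)^{-r})$ of $f$ on $\operatorname{supp}\Lambda_j$. So it suffices to approximate $\sum_j\Lambda_jP_j$. Write $P_j=\sum_iP_{ji}(v_i\cdot x)$ with $O(n^{m-1})$ common vectors $v_i$.

Fix $i$ and a residue class $J$ of indices modulo 3. Then $\sum_{j\in J}\Lambda_j=\prod_aw_a(x_a)$ with piecewise linear $w_a$. The hats in each $w_a$ have disjoint closed supports. So there are continuous piecewise linear $\iota_a$ with $\iota_a(x_a)=j_a$ on $\operatorname{supp}\Lambda_j$ for all $j\in J$. For large $K$, the feature
$$\theta(x)=v_i\cdot x+K\sum_a(L+1)^a\iota_a(x_a)$$
maps these supports to disjoint intervals. Hence some smooth $\sigma$ satisfies
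$$\sum_{j\in J}\Lambda_jP_{ji}(v_i\cdot x)=w_1\cdots w_m\,\sigma^{(m)}(\theta)=\lim_{\varepsilon\to0}\varepsilon^{-m}\sum_{\beta\in\{0,1\}^m}(-1)^{m-|\beta|}\sigma\Big(\theta+\varepsilon\sum_a\beta_aw_a\Big),$$
and the limit is uniform. Summing over $i$ and $J$ uses $O(n^{m-1})$ neurons. ∎

### 4.4 Networks Averaged over a Compact Group

Let $H\subset O(m)$ be a compact group with normalized Haar measure. Let $m_H$ be the dimension of the orbit space $\mathbb R^m/H$, and assume $m_H\ge2$. Given a continuous semialgebraic scalar feature map $\theta$, consider the $H$-invariant networks
$$g(x)=\sum_{i=1}^N\int_H\sigma_i(\theta(\gamma x,\xi_i))\,d\gamma$$
with continuous $\sigma_i$. The next corollary determines what is gained from the symmetry of the target.

**Corollary 12.** For every such $\theta$, the worst-case uniform error on the unit ball, over $H$-invariant $f$ with $\|f\|_{C^r}\le1$, is at least of order $N^{-r/(m_H-1)}$. The feature map $\theta(x,\xi)=\xi\cdot x$ attains this order.

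*Proof.* Take a point of a principal orbit in the open ball, and a small $m_H$-dimensional cube $S$ through it, normal to the orbit. By the slice theorem (Bredon, 1972), a neighborhood of the orbit is the product of the orbit and $S$. So each $f\in C_c^\infty(S)$ extends to an $H$-invariant function with comparable $C^r$ norm.

A compact linear group is algebraic. Up to a null set, it is therefore a finite disjoint union of cubes with smooth semialgebraic parametrizations, in which the Haar density is semialgebraic. Thus $g|_S$ is a sum of $O(N)$ pooled neurons of bounded degree. Theorem 6 in dimension $m_H$ gives the lower bound.

For the upper bound, average the polynomial of Lemma 3(a) over $H$. The algebra of invariant polynomials is finitely generated and has dimension $m_H$. So its part of degree $j\le n$ has dimension $O(n^{m_H-1})$. This part is spanned by the averages of the powers $(\xi\cdot x)^j$. Hence $O(n^{m_H-1})$ generic vectors $\xi_i$ suffice for all $j\le n$ simultaneously. ∎

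## 5. Discussion

We determined the width needed by networks induced from nondegenerate algebraic joint invariants. The geometry and the shape of the invariant affect only the constant. The exponent improves when each neuron sees more features, or when the target is invariant under a group with orbits of positive dimension.

Algebraicity cannot be replaced by smoothness. Let $P_j$ enumerate the polynomials with rational coefficients, and let $\beta_j$ be disjointly supported bumps in $(0,1)$. If $\varepsilon_j>0$ decreases fast enough, then
$$\theta(x,\xi)=x_1+\sum_j\varepsilon_j\beta_j(\xi)P_j(x)$$
is smooth on $[0,1]^m\times[0,1]$. Two neurons with linear activation functions then represent every $P_j$.

We do not know whether the lower bound holds for all analytic families with a compact parameter domain. We have also not characterized the families for which the upper bound is global. Finally, the networks in Theorem 9 use large weights that nearly cancel, so the theorem makes no claim about numerical stability or training.

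## References

- I. N. Bernstein. The analytic continuation of generalized functions with respect to a parameter. *Funct. Anal. Appl.*, 6:273–285, 1972.
- J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- J. Boman and E. T. Quinto. Support theorems for real-analytic Radon transforms. *Duke Math. J.*, 55:943–948, 1987.
- G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.
- L. Gavrilov. Petrov modules and zeros of Abelian integrals. *Bull. Sci. Math.*, 122:571–584, 1998.
- P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv preprint, 2024.
- Y. Gordon, V. Maiorov, M. Meyer, and S. Reisner. On the best approximation by ridge functions in the uniform norm. *Constr. Approx.*, 18:61–85, 2002.
- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114:953–956, 1957.
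- Z. Liu et al. KAN: Kolmogorov–Arnold networks. arXiv:2404.19756, 2024.
- V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 99:68–94, 1999.
- V. Maiorov. On best approximation of classes by radial functions. *J. Approx. Theory*, 120:36–44, 2003.
- V. Maiorov. On lower bounds in radial basis approximation. *Adv. Comput. Math.*, 22:103–113, 2005.
- V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25:81–91, 1999.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
- S. Sonoda, I. Ishikawa, and M. Ikeda. Fully-connected network on noncompact symmetric space and ridgelet transform based on Helgason–Fourier analysis. *ICML*, 2022.
- S. Sonoda, H. Ishi, I. Ishikawa, and M. Ikeda. Joint group invariant functions on data-parameter domain induce universal neural networks. arXiv:2310.03530, 2023.
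- S. Sonoda, Y. Hashimoto, I. Ishikawa, and M. Ikeda. Deep ridgelet transform and unified universality theorem for deep and shallow joint-group-equivariant machines. *ICML*, 2025.
- R. S. Strichartz. Radon inversion—variations on a theme. *Amer. Math. Monthly*, 89:377–384, 1982.
- A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.
- A. G. Vitushkin and G. M. Henkin. Linear superpositions of functions. *Russian Math. Surveys*, 22(1):77–125, 1967.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

## Appendix A. Proof of Lemma 7

Here $x\in\mathbb R^d$. In A.1–A.4 we treat one neuron $w\,\sigma(\theta)\in L^1(Q_d)$. Write $y=(y_\nu)$ for the list of the $1+dk$ functions $y_0=w$ and $y_{aj}=\partial_a\theta_j$, with equations $F_\nu(x,y_\nu)=0$.

### A.1 Normalization

Replace $F_\nu$ by its squarefree part. Its degree $e_\nu$ in $y_\nu$ is positive, because it vanishes on a graph over an open set. Let $l_\nu(x)$ be its leading coefficient in $y_\nu$, put $F_\nu':=\partial F_\nu/\partial y_\nu$, and let $R_\nu(x)\not\equiv0$ be the resultant of $F_\nu$ and $F'_\nu$.

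Multiply $h$ by all the $l_\nu R_\nu$ and by $\prod_ax_a(1-x_a)$. This removes a null set from $U$. Now $\deg h\le C$, and $h$ vanishes on $\partial U$. Put
$$E(x,y):=h(x)\prod_\nu F'_\nu(x,y_\nu).$$
Since $l_\nu$ divides $h$, the elementary bound on the roots of a polynomial gives $y_\nu(x)=O(|h(x)|^{-1})$ on $U$. The resultant $R_\nu$ also divides $h$, and it is a polynomial combination of $F_\nu$ and $F_\nu'$. Hence $E(x,y(x))\neq0$ on $U$, and its reciprocal is bounded by a multiple of a power of $1/|h|$. By the implicit function theorem, $w$ and $\theta$ are smooth on $U$.

We call $(e_\nu)$ the *type* of the neuron. Let $\omega$ be the vector of coefficients of $h$ and of the $F_\nu$. There are at most $C$ types, and $\omega$ has at most $C$ entries.

### A.2 Derivatives Span Few Dimensions

For a polynomial $P(x,y,\tau)$, write $[P]:=P(x,y(x),\tau)$. For $s>0$ and $\tau\in\sqrt{-1}\,\mathbb R^k$, put $u:=|h|^se^{\tau\cdot\theta}$ on $U$. Implicit differentiation gives $\partial_a[P]=[D_aP]/[E]$ and $\partial_au=[G_a]u/[E]$, where
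$$D_aP:=E\,\partial_{x_a}P-\sum_\nu\frac E{F'_\nu}\,\partial_{x_a}F_\nu\,\partial_{y_\nu}P,\qquad G_a:=s\frac Eh\,\partial_ah+E\sum_j\tau_jy_{aj}.$$
Both are polynomials. Consequently, for every integer $i\ge0$,
$$\partial_a\Big(\frac{[P]\,u}{[E]^{2i}}\Big)=\frac{[E\,D_aP-2iP\,D_aE+EG_aP]\,u}{[E]^{2i+2}}.\tag{3}$$
One application of (3) raises the degree of the numerator in $(x,y,\tau)$, and its degree in $(\omega,s)$, by at most $C$.

Let $I:=\{0,\dots,n\}^d$, ordered lexicographically. For $c=(c_\alpha)_{\alpha\in I}$ with $c_\alpha\in\mathbb R^M$, put $P_\alpha:=\sum_jc_{\alpha j}\varphi_j$. By (3),
$$\sum_{\alpha\in I}\partial^\alpha(P_\alpha wu)=\frac{[P]\,u}{[E]^{2dn}}$$
for a polynomial $P$ of degree at most $D=Cn$ that is linear in $c$.

Next we reduce $P$ modulo the $F_\nu$. For $i\le D$, division by $F_\nu$ shows that $l_\nu^Dy_\nu^i$ is congruent to a polynomial of degree less than $e_\nu$ in $y_\nu$ and at most $Cn$ in $(x,\omega)$. Applying this to each monomial of $P$, we get
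$$\sum_{\alpha\in I}\partial^\alpha(P_\alpha wu)=\frac{[A(\omega,s)c]\ u}{[E]^{2dn}\prod_\nu l_\nu^D}\qquad\text{on }U.\tag{4}$$
Here $A(\omega,s)$ is a linear map into the space of real polynomials of degree at most $Cn$ in $(x,\tau)$ and less than $e_\nu$ in each $y_\nu$. This space has dimension at most $Cn^{d+k}$. For a fixed type, the entries of $A$ are polynomials of degree at most $Cn$ in $(\omega,s)$. In particular, they are defined for all real $(\omega,s)$.

### A.3 Leading Coefficients of Relations

For $\alpha\in I$, put
$$Z_\alpha(\omega,s):=\{c_\alpha:\ c\in\ker A(\omega,s),\ c_\beta=0\text{ for all }\beta<\alpha\}\subset\mathbb R^M.$$
These spaces are the successive quotients of a filtration of $\ker A$. Hence
$$\sum_{\alpha\in I}\operatorname{codim}Z_\alpha=M|I|-\dim\ker A=\operatorname{rank}A\le Cn^{d+k}.$$
Since $|I|>n^d$, for every $(\omega,s)$ there is an $\alpha$ with
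$$\operatorname{codim}Z_\alpha(\omega,s)\le Cn^k.\tag{5}$$

### A.4 Leading Coefficients Annihilate the Neuron

We claim that, for all but finitely many $s>0$,
$$\mathcal M\big(|h|^sw\,\sigma(\theta)\big)\perp Z_\alpha(\omega,s)\qquad\text{for all }\alpha\in I.\tag{6}$$

Fix $\alpha$. Over the field $\mathbb R(s)$, the solutions of $Ac=0$ with $c_\beta=0$ for $\beta<\alpha$ have a basis of polynomial vectors. For all but finitely many real $s$, the values of these vectors span the real solution space. So it suffices to treat one such vector $c(s)$, for all $s>0$.

First let $s$ be large. By (3) and A.1, all derivatives of $P_\beta wu$ up to order $dn$ are $O(h^2)$ on $U$. Since $h$ vanishes on $\partial U$, the extension of $P_\beta wu$ by zero is a compactly supported $C^{dn}$ function. By (4),
$$\sum_{\beta\ge\alpha}\partial^\beta(P_\beta wu)=0\qquad\text{on }\mathbb R^d.$$
Multiply by $x^\alpha$ and integrate by parts. If $\beta>\alpha$, then $\beta_a>\alpha_a$ for some $a$, so $\partial^\beta x^\alpha=0$. Only the term $\beta=\alpha$ remains, and we obtain
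$$\int_UP_\alpha\,w\,|h|^se^{\tau\cdot\theta}\,dx=0\qquad\text{for all }\tau\in\sqrt{-1}\,\mathbb R^k.$$
Thus the image of the finite signed measure $P_\alpha w|h|^sdx$ under $\theta$ has zero Fourier transform, and so it is zero. Truncating $\sigma$ and using dominated convergence, we get
$$\sum_jc_{\alpha j}(s)\int_U\varphi_j\,|h|^s\,w\,\sigma(\theta)\,dx=0$$
for all large $s$. The left-hand side is holomorphic in $\operatorname{Re}s>0$, because $w\,\sigma(\theta)\in L^1$. Hence it vanishes for all $s>0$. This proves (6).

### A.5 The Family of Subspaces

Let $\mathcal V$ consist of the spaces $V=Z^\perp$ with
$$Z=\bigcap_{i=1}^NZ_{\alpha_i}(\omega_i,s).$$
Here the $N$ types and the real parameters $\omega_1,\dots,\omega_N,s$ are arbitrary, and each $\alpha_i$ satisfies (5). Property 1 is immediate.

By (6), the vector $\mathcal M(\sum_i|h_i|^sw_i\sigma_i(\theta_i))$ lies in a member of $\mathcal V$ for all but finitely many $s>0$. It tends to $\mathcal Mg$ as $s\to0$, by dominated convergence. This proves property 2.

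For property 3 we use the following observation. Let $S$ be a real symmetric matrix with characteristic polynomial $t^j\chi(t)$, where $\chi(0)\ne0$. Then
$$\chi(S)=\chi(0)\,\Pi_{\ker S}.\tag{7}$$
For a fixed nullity $j$, both $\chi(S)$ and $\chi(0)$ are polynomial in the entries of $S$, of degree at most the size of $S$.

Fix the types and the $\alpha_i$. Stacking the $N$ linear systems with a common leading block, we can write $Z=\pi(\ker B)$, where $\pi$ is a coordinate projection. The matrix $B$ has size at most $n^C$. Its entries are polynomials of degree at most $Cn$ in the at most $CN$ parameters $\omega_1,\dots,\omega_N,s$.

Fix the nullity of $B^\top B$. By (7), $Z$ is the range of the polynomial matrix $B':=\pi\chi(B^\top B)$, so $V=\ker B'B'^\top$. Fix the nullity of this matrix too. Using (7) again, we get $\Pi_V=(b_{jj'}/b)_{j,j'}$, where $b$ and the $b_{jj'}$ are polynomials of degree at most $n^C$. Moreover, $b\ne0$ at the parameters under consideration.

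The entries of $\Pi_V$ lie in $[-1,1]$. So the signs of the at most $n^C$ polynomials
$$b\qquad\text{and}\qquad b_{jj'}-\frac i{80M}\,b\quad(i\in\mathbb Z,\ |i|\le80M)$$
determine each entry to within $1/(80M)$. By Lemma 4(a), there are at most $n^{CN}$ sign vectors. There are also at most $n^{CN}$ choices of the types, the $\alpha_i$, and the two nullities. Choose one $V\in\mathcal V$ for each combination that occurs. These spaces form $\mathcal V_0$. ∎

## Appendix B. Proof of Theorem 9

In this appendix, constants may depend on $w$ and $\theta$, but not on $n$ or on the target. We show that $n^{m-k}$ neurons approximate holomorphic functions with an error that is exponentially small in $n$.

### B.1 Adapted Coordinates

Put $\ell:=m-k$, and take coordinates with $(x_0,\xi_0)=(0,0)$. Since $k<m$, we have $\tau_0\ne0$. After a linear change of $\mathbb R^k$ and subtraction of $\theta(0,\xi)$, we may assume $\tau_0\cdot\theta=\theta_1$ and $\theta(0,\xi)=0$. Both changes can be absorbed in the activation functions.

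By nondegeneracy, $\ell$ of the covectors $\partial_{\xi_a}d_x\theta_1$ complete $d_x\theta_1,\dots,d_x\theta_k$ to a basis. Keep these $\ell$ parameters and set the others to zero. Then
$$t:=\theta(x,\xi),\qquad\eta:=\partial_\xi\theta_1(x,\xi),\qquad\xi$$
are holomorphic coordinates near $0\in\mathbb C^{m+\ell}$. Choose a closed polydisc $\mathbb D_\rho$ in these coordinates near which $x$ and $w^{\pm1}$ are holomorphic, and on which $|x_a|\le1$ for all $a$.

Define commuting operators $X_a\psi:=w^{-1}\partial_{\xi_a}(w\psi)$, where the derivative is taken at fixed $x$. By the chain rule,
$$X_a=\eta_a\partial_{t_1}+Y_a.$$
Here $Y_a$ is an operator of order at most one with bounded holomorphic coefficients, and it contains no derivative in $t_1$.

### B.2 Iteration

For holomorphic $\psi$, define
$$S_a\psi:=\frac{\psi|_{\eta_1=\dots=\eta_{a-1}=0}-\psi|_{\eta_1=\dots=\eta_a=0}}{\eta_a},\qquad J_a\psi:=\int_0^{t_1}S_a\psi\ dt_1.$$
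Then $\psi=\psi|_{\eta=0}+\sum_a\eta_aS_a\psi$ and $\eta_aS_a\psi=(X_a-Y_a)J_a\psi$. Hence
$$\psi=\psi|_{\eta=0}+\sum_aX_a(J_a\psi)+\sum_a(-Y_aJ_a\psi).$$
Apply the same identity to each function in parentheses, and repeat. After $n$ rounds,
$$\psi=\sum_{|\alpha|<n}X^\alpha g_\alpha+\sum\pm X^\alpha W\psi,\tag{8}$$
where each $g_\alpha$ depends only on $(t,\xi)$. The second sum has $(2\ell)^n$ terms. In each of them, $W$ is a product of $n$ operators $J_a$ and $n-|\alpha|$ operators $Y_a$.

To estimate these terms, suppose that a function is bounded by $K|t_1|^j/j!$ when $|t_1|\le\rho$ and the other variables have modulus at most $\rho'\in[\rho/2,\rho]$. The two kinds of operators act on this bound as follows.

- By the maximum principle, the image under $J_a$ is bounded on the same set by $CK|t_1|^{j+1}/(j+1)!$.
- By Cauchy's estimate, the image under $Y_a$ is bounded by $CnK|t_1|^j/j!$ after $\rho'$ is decreased by $\rho/(2n)$.

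Therefore, on $\mathbb D_{\rho/2}$,
$$|W\psi|\le C^n\,n^{n-|\alpha|}\frac{|t_1|^n}{n!}\sup_{\mathbb D_\rho}|\psi|.$$
The set $\mathbb D_{\rho/2}$ contains a fixed polydisc in the variables $(x,\xi)$. There $|t_1|\le C|x|$, because $\theta(0,\xi)=0$. Cauchy's estimate in $\xi$ at fixed $x$ shows that applying $X^\alpha$ costs a factor at most $C^nn^{|\alpha|}$ at $\xi=0$. Since $n^n/n!\le e^n$, the second sum in (8) is at most $(C|x|)^n\sup|\psi|$ at $\xi=0$.

### B.3 Passing to Finite Networks

Let $P$ be a real polynomial, and let $\|P\|_*$ be its maximum modulus on the complex unit polydisc. Apply (8) to $\psi=P/w$ and multiply by $w$. On every sufficiently small cube $Q$, independently of $n$ and $P$, we get
$$\Big|P(x)-\sum_{|\alpha|<n}\partial_\xi^\alpha\big[w(x,\xi)\,g_\alpha(\theta(x,\xi),\xi)\big]_{\xi=0}\Big|\le2^{-n}\|P\|_*.\tag{9}$$
The $g_\alpha$ are real at real points. Replace the derivatives in (9) by forward difference quotients of step $\varepsilon$. They converge uniformly on $Q$ as $\varepsilon\to0$, and they use only the $n^\ell$ parameters $\xi\in\varepsilon\{0,\dots,n-1\}^\ell$. Collecting the terms with equal $\xi$, we see that the sum in (9) is a uniform limit of networks of width $n^\ell$ with continuous activation functions.

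Now let $\|f\|_{W_p^r(Q)}\le1$. From here on, constants may also depend on $Q$ and $r$. Lemma 3(a) gives $P$ of degree at most $\lambda$ with $\|f-P\|_{L^p(Q)}\le C\lambda^{-r}$. In particular, $\|P\|_{L^1(Q)}\le C$. Expansion in tensor Legendre polynomials then gives $\|P\|_*\le C_1^{\lambda+1}$.

Choose $\delta>0$ with $C_1^\delta\le\sqrt2$, and put $n=\lfloor N^{1/\ell}\rfloor$ and $\lambda=\lfloor\delta n\rfloor$. For large $N$, (9) gives
$$\mathcal E_N(Q)\le C\lambda^{-r}+C2^{-n/2}\le CN^{-r/(m-k)}.$$

Finally, we use the device of Maiorov and Pinkus (1999). Enumerate all pairs consisting of a polynomial on $\mathbb R^k$ with rational coefficients and a cube $[-j,j]^k$, $j\in\mathbb N$. Translate these cubes far apart, and glue the corresponding polynomials into one smooth function $\sigma_*$. Its translates approximate every continuous function uniformly on every compact set. Hence each activation function above can be replaced by a translate of $\sigma_*$ with arbitrarily small loss. ∎
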